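# Worst-Case Vocabulary Overhead for Minimizing Cuts: Near-Quadratic for GreedTok, Near-Linear for BPE

Claude

*Autonomous unpublished manuscript*

## Abstract

The tokenizer GreedTok of Lim, Tan, Choo and Lauw may add any substring to its vocabulary, whereas Byte-Pair Encoding (BPE) may only join two adjacent tokens. We show that this freedom can cost a polynomial factor in vocabulary size. We compare both algorithms, each with its own encoder, against any $k$ tokens of length at most $L$ used optimally. We measure *cuts*, the number of tokens minus the number of words.

GreedTok is within a constant factor after $O(kL^2)$ steps, and the exponent is optimal. On a binary corpus with exponentially large word counts, it is still a factor $\Omega_\varepsilon(\log L)$ away after $kL^{2-\varepsilon}$ steps. In contrast, BPE is within a factor $O(\varepsilon^{-2})$ after $O_\varepsilon(kL^{1+\varepsilon})$ steps on every corpus, and this exponent is also optimal.

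The same exponents govern the total token count when training continues from an existing vocabulary. For the token count with training from scratch, the exponent is 1 for BPE and lies between 1 and 2 for GreedTok.

## 1 Introduction

Lim, Tan, Choo and Lauw [LTCL25] formulate tokenization as choosing $k$ strings that partition a corpus into few tokens. Their algorithm GreedTok repeatedly adds the string that saves the most. It compresses better than BPE [Gag94, SHB16] in their experiments, which they attribute to the vocabulary that BPE spends on intermediate tokens. They ask for formal guarantees.

Constant-factor guarantees are now known for the number of tokens *saved* [BXB26a]. These say little about the number that *remain*, which is hard to approximate at equal budget. We therefore ask how much extra vocabulary each algorithm needs to come within a constant factor.

Besides tokens, we count cuts. These are the adjacent pairs left uncovered in the formulation of [LTCL25]. Their experiments report between 1.16 and 1.75 tokens per word for GreedTok, and cuts are the part of this figure that a vocabulary can remove.

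**Contributions.** Throughout, the benchmark has at most $k$ tokens, each of length at most $L$.

**C1. A near-quadratic lower bound for GreedTok.** We construct a token list and a binary corpus of polynomial size with the following property. After any $kL^{2-\varepsilon}$ tokens are appended, the token count is still $\Omega(\varepsilon^3\log L)$ times the benchmark. Adding words with exponentially large counts forces GreedTok to choose this list. This gives the same bound on cuts for training from scratch (Theorem 2).

**C2. A matching upper bound.** From any list, $5kL^2$ steps of GreedTok bring both measures within a constant factor (Theorem 5).

**C3. A near-linear upper bound for BPE.** From any list of pair merges, $O_\varepsilon(kL^{1+\varepsilon})$ steps of BPE bring both measures within a factor $O(\varepsilon^{-2})$ (Theorem 7). BPE can therefore make far fewer cuts than GreedTok with a polynomially smaller vocabulary.

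**C4. A linear lower bound for both.** Trained from scratch for $Bk$ steps, both algorithms can use $\Omega(L/B)$ times as many tokens as the benchmark. Here all counts are 1, but the alphabet and corpus are exponentially large (Theorem 9).

The table gives the infimum of those $\theta$ for which $O(kL^\theta)$ steps guarantee a constant factor.

| | Cuts | Tokens, continued training | Tokens, from scratch |
|---|---|---|---|
| BPE | 1 | 1 | 1 |
| GreedTok | 2 | 2 | between 1 and 2 |

**Related work.** Baliga, Xie and Byju [BXB26a] place the savings ratio of GreedTok between 0.3287 and 0.3387. They also show that a loss caused by its first step can persist with $(2-\varepsilon)k$ tokens. The savings of BPE, relative to the best pair merges, are analyzed in [KV26, BXB26b]. Kozma and Voderholzer [KV26] further show that its token-count ratio is unbounded at equal budget.

The token count is NP-hard to approximate within $n^{1-\varepsilon}$ on corpora of length $n$ [BHPV26, IMMP26, KWKP26]. Bastan et al. [BHPV26] give a different algorithm that exceeds both the budget and the optimal count by a factor $O(\sqrt m\log n)$, where $m$ is the maximum word length. Continued training is used in practice, for example in [S+26]. We know of no earlier determination of the exponents above.

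**Outline of paper.** Section 2 fixes the model. Section 3 gives the lower bound for GreedTok, and Section 4 the upper bound. Section 5 treats BPE, with two proofs placed in the appendices. Section 6 concludes.

**Notation.** A string $W$ has *boundaries* $0,\dots,|W|$. Its letter $p$ lies between boundaries $p-1$ and $p$, and $W[u,v]$ is the substring between boundaries $u$ and $v$. We assume $L\ge2$ and $0<\varepsilon\le1$, and write $\log$ for $\log_2$.

## 2 A formulation of vocabulary overhead

A corpus is a finite set of words with positive integer counts. All totals over a corpus are weighted by these counts.

For a set $\mathbf S$ of strings, let $\mathrm{tok}^*(\mathbf S)$ be the least total number of parts in a partition of the words into members of $\mathbf S$ and single letters. This is the objective of [LTCL25, Problem 1]. We call $\mathbf S$ a *$(k,L)$-benchmark* if it has at most $k$ strings, each of length at most $L$.

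A *list* $\mathbf Z=(Z_1,Z_2,\dots)$ of strings of length at least 2 encodes a word as in [LTCL25, Algorithm 4]. Initially all boundaries are *live*. For each $Z_s$ in turn, the encoder makes an *attempt* at every occurrence of $Z_s$, from left to right. The attempt succeeds if both ends of the occurrence are live, and it then erases every boundary strictly between them.

The intervals between consecutive live boundaries are *pieces*, and $\mathrm{tok}(\mathbf Z)$ is their total number. Subtracting the total word count from $\mathrm{tok}$ and $\mathrm{tok}^*$ gives $\mathrm{cut}$ and $\mathrm{cut}^*$.

The *gain* of a string is the decrease in $\mathrm{tok}$ when it is appended to the list. In one step:

- GreedTok appends a string of maximum gain among all substrings of the corpus.
- BPE appends the concatenation of a most frequent pair of adjacent pieces. Overlapping occurrences may or may not be counted.

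Ties are broken arbitrarily, and both algorithms stop if no cut remains.

**Problem 1 (Vocabulary overhead).** How many steps guarantee $\mathrm{cut}(\mathbf Z)=O(\mathrm{cut}^*(\mathbf S))$ for every corpus and every $(k,L)$-benchmark $\mathbf S$? How many guarantee the same for $\mathrm{tok}$?

A guarantee with factor at least 1 for cuts implies the same guarantee for tokens. We use the following basic facts, versions of which appear in [BXB26a, BXB26b].

**Lemma 1 (Locality).**

(a) *Encode $W$ and $W[u,v]$ in parallel. As long as $u$ and $v$ are live in $W$, the two runs have the same live boundaries in $[u,v]$.*

(b) *Suppose that $X$ alone has $p$ pieces under the current list, and append $X$. Each successful attempt at $X$ erases $p-1$ boundaries. If $X$ had $m$ non-overlapping occurrences with live ends, its gain is at least $(p-1)m$.*

*Proof.* An attempt inside $[u,v]$ acts identically in both runs. Any other attempt that changes $[u,v]$ erases $u$ or $v$. This proves (a), and hence the first claim of (b). For the second claim, a left-to-right scan of equal-length intervals selects a largest non-overlapping family. ∎

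A *merge list* is a list in which every $Z_s$ has exactly two pieces under $Z_1,\dots,Z_{s-1}$. Each of its successful attempts erases exactly one boundary. By Lemma 1, a BPE step extends a merge list to a merge list, and the encoder then performs the usual pair replacement.

**Example 1.** Consider the words axc, axd, bxc and bxd. The list (axc) joins the first word and leaves the others untouched. No merge list does this, since it must first join ax or xc. A long token can thus test its left and right contexts jointly, and our lower bound is built from such tests.

## 3 GreedTok can need a near-quadratic overhead

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every $\varepsilon$ and all sufficiently large $L$, there are a number $k=O(L^4)$ and a binary $(k,L)$-benchmark $\mathbf S$ with the following properties.*

(a) *There are a list $\mathbf Z$ of at most $k$ strings and a binary corpus of size $L^{O(1)}$, with all counts 1, on which every extension $\mathbf Z'$ of $\mathbf Z$ by at most $kL^{2-\varepsilon}$ strings satisfies*
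$$\mathrm{tok}(\mathbf Z')\ge c\,\varepsilon^3\log L\cdot \mathrm{tok}^*(\mathbf S).$$

(b) *There is a binary corpus, with counts at most $2^{O(k\log L)}$, on which GreedTok run from scratch begins by choosing $\mathbf Z$. After at most $kL^{2-\varepsilon}$ steps, its list $\mathbf Z'$ satisfies*
$$\mathrm{cut}(\mathbf Z')\ge c\,\varepsilon^3\log L\cdot\mathrm{cut}^*(\mathbf S)>0.$$

*All words in both corpora have length at most $L$.*

The list will split each long benchmark token in almost $L^2$ ways, depending on the letters on either side. Any two of these splittings will share at most one boundary inside the token, so each needs its own repair.

### 3.1 An ordered coloring of pairs

Let $\mathbf X=\{0,\dots,2^d-1\}^d$ and $q=|\mathbf X|=2^{d^2}$. Give $(\xi,\eta)\in\mathbf X^2$ the color
$$\chi(\xi,\eta)=\bigl(\|\xi-\eta\|^2,\ \xi+\eta\bigr).$$
There are at most $d\,2^{2d}\cdot2^dq\le R:=2^{d^2+4d}$ colors. Number them within $\{1,\dots,R\}$ in nondecreasing order of their first component. Let $\mathbf A_\gamma$ and $\mathbf B_\gamma$ be the sets of first and second entries of pairs of color $\gamma$.

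The next lemma is Behrend's convexity argument [Beh46], as used to construct Ruzsa–Szemerédi graphs [RS78, AMS12]. It says that the color classes are ordered induced matchings in the sense of [BG24].

**Lemma 3.** *If $\xi\in\mathbf A_\gamma$ and $\eta\in\mathbf B_\gamma$, then $\chi(\xi,\eta)\le\gamma$.*

*Proof.* Let $\gamma$ be the color $(\delta,z)$. The vectors $2\xi-z$ and $z-2\eta$ both have squared norm $\delta$, and their average is $\xi-\eta$. If they differ, then $\|\xi-\eta\|^2<\delta$. If they are equal, then $\xi+\eta=z$ and the color is $\gamma$. ∎

### 3.2 Forcing a list

**Lemma 4.** *Let $Z_1,\dots,Z_h$ be distinct strings of length between 2 and $L$, none belonging to a given corpus whose words have length at most $L$. Add them as words in the order $Z_h,\dots,Z_1$. Give each a count equal to 1 plus $L$ times the total count already present. Then the first $h$ choices of GreedTok are $Z_1,\dots,Z_h$.*

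*Proof.* Suppose that $Z_1,\dots,Z_{s-1}$ have been chosen. These words are now single pieces. The word $Z_s$, with count $w$, has $p\ge2$ pieces, so choosing it gains at least $w(p-1)$. Any other string gains at most $w(p-2)$ on this word and less than $w$ on all other words together. ∎

A single heavy word is used in the same way in [BXB26a].

### 3.3 Proof of Theorem 2

We first work over a large alphabet.

**Construction of the words.** Fix integers $n>r\ge3$. A *label* is a pair
$$\alpha=(\alpha_1,\dots,\alpha_n)\in\mathbf X^n,\qquad \beta=(\beta_{r+1},\dots,\beta_n)\in\mathbf X^{n-r}.$$
Put $\beta_j=0$ for all other $j$. There are $M=q^{2n-r}$ labels. Define
$$\gamma_{i,x}=\chi(\alpha_i,\beta_{i+x})\qquad(1\le i\le n,\ 1\le x\le r).$$

Let $\ell=rR^n+1$ and $Q=5\ell^2$. For each label and each $(s_0,s_1)\in\{1,\dots,Q\}^2$, we create one word of length $\ell$. Its boundaries $1,\dots,\ell-1$ form $r$ consecutive *columns* of $R^n$ boundaries each. Every letter records its position. In addition:

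- the first letter records $\alpha$;
- the last letter records $\beta$;
- the letter between columns $x$ and $x+1$, called a *separator*, records $s_{x\bmod2}$.

A column is a *block* of depth 0. Each block of depth $i<n$ is divided into $R$ equal consecutive blocks of depth $i+1$. A block of depth $i$ is therefore addressed by $i$ colors.

The *points* of a word are its boundaries, with boundary $0$ tagged by $\alpha$ and boundary $\ell$ tagged by $\beta$. Over all words, there are at most $3\ell$ distinct points.

To *append the shortcut* $(u,v)$ is to append every string that lies between points $u$ and $v$ in some word. Since letters record their positions, this erases the boundaries between $u$ and $v$ in exactly those words in which both points are present and live.

**Construction of the list.** We go through the stages $(i,x)$ in lexicographic order and maintain the following invariant.

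> Before stage $(i,x)$, the live boundaries of a word in column $x'$ form the block with address $(\gamma_{1,x'},\dots,\gamma_{i',x'})$. Here $i'=i$ if $x'<x$, and $i'=i-1$ otherwise.

The invariant holds initially. At stage $(i,x)$, the *left anchor* of a word is its last live point before column $x$. Its *right anchor* is its first live point after column $x$. By the invariant, an anchor of one word is live in another word only if it is also the anchor of that word.

**Observation.** *A word's current block in column $x$ and its left anchor determine $\alpha_i$. The same block and its right anchor determine $\beta_{i+x}$.*

For $x=1$, the left anchor is tagged by $\alpha$. For $x>1$, the anchor and the block reveal
$$\alpha_m+\beta_{m+x-1}\quad(m\le i),\qquad \alpha_m+\beta_{m+x}\quad(m<i).$$
Starting from $\beta_x=0$, we recover $\alpha_1,\beta_{x+1},\alpha_2,\dots,\alpha_i$ in turn.

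For $x=r$, the right anchor is tagged by $\beta$. For $x<r$, the anchor and the block reveal $\alpha_m+\beta_{m+x+1}$ and $\alpha_m+\beta_{m+x}$ for $m<i$. Starting from $\beta_{x+1}=0$, we recover $\alpha_1,\beta_{x+2},\dots,\beta_{i+x}$. This proves the observation.

**One stage.** Treat each block $D$ of depth $i-1$ in column $x$ in turn. Let $D_1,\dots,D_R$ be its sub-blocks, and call the words whose block is $D$ the *$D$-words*. For $\gamma=1,\dots,R-1$, let $e$ be the last boundary of $D_\gamma$, so that $e+1$ is the first boundary of $D_{\gamma+1}$. Append these shortcuts in order:

1. $(u,e+1)$ for each left anchor $u$ of a $D$-word with $\alpha_i\notin\mathbf A_\gamma$;
2. $(e,v)$ for each right anchor $v$ of a $D$-word with $\beta_{i+x}\in\mathbf B_\gamma$;
3. $(u,e+1)$ for each left anchor $u$ of a $D$-word.

Only $D$-words are affected. We claim that, before round $\gamma$, a $D$-word with $\gamma_{i,x}<\gamma$ retains exactly $D_{\gamma_{i,x}}$ in this column, and every other $D$-word retains $D_\gamma\cup\dots\cup D_R$. This is clear for $\gamma=1$.

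In round $\gamma$, words of the first kind are unaffected, because $e$ and $e+1$ are erased in them. Consider the other words. By the observation, step 1 erases $D_\gamma$ exactly when $\alpha_i\notin\mathbf A_\gamma$.

Step 2 therefore erases $D_{\gamma+1}\cup\dots\cup D_R$ exactly when $\alpha_i\in\mathbf A_\gamma$ and $\beta_{i+x}\in\mathbf B_\gamma$. Since $\gamma_{i,x}\ge\gamma$, Lemma 3 shows that this happens exactly when $\gamma_{i,x}=\gamma$. Step 3 leaves those words alone, as they have lost $e+1$, and erases $D_\gamma$ in the rest. This proves the claim and restores the invariant.

A repeated string in a list has no effect, so we delete repetitions. There are at most $\binom{3\ell}{2}\le Q$ distinct shortcuts. Each spans at most one separator and so consists of at most $Q$ strings. The list therefore has at most $Q^2$ strings.

**Every word needs its own repair.** After the last stage, a word has one live boundary in each column, and hence $r+1$ pieces.

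Any two of its live points determine its label. Indeed, points in columns $x<x'$ reveal $\alpha_i+\beta_{i+x}$ and $\alpha_i+\beta_{i+x'}$ for every $i$. Proceed by increasing $i$. Either $i+x\le r$ and $\beta_{i+x}=0$, or $i+x=i'+x'$ for some $1\le i'<i$ and $\beta_{i+x}$ is already known. We obtain $\alpha_i$ and then $\beta_{i+x'}$. If one point is an end of the word, it gives $\alpha$ or $\beta$, and the other point gives the rest.

Now append further strings. Suppose that one of them succeeds on an interval spanning at least three of the $r+1$ pieces. Since $r\ge3$, it contains two consecutive separators, which determine $(s_0,s_1)$. Its two ends determine the label. Hence it succeeds in only one word.

There are $N=Q^2M$ words. After at most $N/2$ further strings, at least $N/2$ words therefore still have at least $(r+1)/2$ pieces. Thus
$$\mathrm{tok}\ge N(r+1)/4,\qquad \mathrm{cut}\ge N(r-1)/4. \tag{1}$$

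**Binary encoding.** There are at most $Q^2$ distinct letters. Replace them by distinct codewords $110\,b_10\,b_20\cdots b_m0$, where $m=\lceil\log Q^2\rceil$. In a concatenation of codewords, the string $11$ occurs only at the start of a codeword, so every occurrence of a codeword is aligned.

Let $\mathbf Z$ consist of the codewords followed by the encoded list. After the codewords are processed, the live boundaries are exactly those of the original word. Hence (1) still holds.

**The benchmark.** Deleting the first and last letters of a word leaves a string that depends only on $(s_0,s_1)$. Let $\mathbf S$ contain the encodings of these $Q^2$ strings and all members of $\mathbf Z$. Put $k=3Q^2=O(\ell^4)$.

Every word is a concatenation of three members of $\mathbf S$. So $\mathrm{tok}^*(\mathbf S)\le3N$ and $\mathrm{cut}^*(\mathbf S)\le2N$. Also $\mathrm{cut}^*(\mathbf S)>0$, because $N>k$. By (1), both ratios remain at least $r/12$ after up to $N/2=kM/6$ further strings.

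**Parameters.** Take $d=\lceil32/\varepsilon\rceil$ and $r=\lfloor\varepsilon n/4\rfloor$. Let $n$ be largest such that the binary words have length at most $L$. Then
$$\log L=n(d^2+4d)+O_\varepsilon(\log n),\qquad \log M\ge(2-\varepsilon/4)\,nd^2.$$
Since $(2-\varepsilon/4)/(1+4/d)\ge2-\varepsilon/2$, for large $L$ we have $M/6\ge L^{2-\varepsilon}$ and $r=\Omega(\varepsilon^3\log L)$. Also $N=O(L^6)$. This proves (a).

For (b), apply Lemma 4 to $\mathbf Z$. The added words belong to $\mathbf S$, so $\mathrm{cut}^*(\mathbf S)$ is unchanged, while (1) still applies to the original words. ∎

## 4 A quadratic overhead suffices for GreedTok

**Theorem 5.** *For every corpus, every $(k,L)$-benchmark $\mathbf S$ and every initial list, $t\ge1$ steps of GreedTok give*
$$\mathrm{tok}\le\bigl(2+L\sqrt{3k/t}\bigr)\,\mathrm{tok}^*(\mathbf S).$$
*Moreover, $5kL^2$ steps give $\mathrm{cut}\le12\,\mathrm{cut}^*(\mathbf S)$.*

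Fix an optimal partition of each word under $\mathbf S$, and call its parts *segments*. For a segment $o$, let $m_o$ be the number of live boundaries in its closed interval. Any subcorpus has at most $\sum_o m_o$ pieces, where the sum is over its segments.

Call a word *whole* if it is a single segment. The remaining words form a subcorpus $\mathcal D$ with at most $2\,\mathrm{cut}^*(\mathbf S)$ segments. A step is *clean* if it erases no boundary in a whole word. Ignoring counts, whole words have at most $kL$ inner boundaries, so at most $kL$ steps are not clean.

**Lemma 6.** *If $\mathcal D$ has at most $x$ pieces per segment on average, then $3kL$ further steps of either algorithm give $\mathrm{cut}\le4x\,\mathrm{cut}^*(\mathbf S)$.*

*Proof.* Let $y$ be the number of cuts left in whole words at the end. Before each step, some pair of adjacent pieces has frequency at least $y/(kL)$. So each step gains at least $y/(2kL)$, where the factor 2 allows for overlapping counts in BPE.

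At least $2kL$ steps are clean, and together they remove at least $y$ pieces from $\mathcal D$. Thus $y\le2x\,\mathrm{cut}^*(\mathbf S)$. The cuts in $\mathcal D$ obey the same bound. ∎

*Proof of Theorem 5.* We average over substrings of benchmark tokens, as in [BXB26a]. Consider a subcorpus with $N$ segments and $(2+y)N$ pieces, where $y>0$.

Let $Y\in\mathbf S$ and $0\le i<j\le|Y|$. By Lemma 1, the gain of $Y[i,j]$ is at least the total number of live triples $i<u<j$ in segments spelling $Y$. There are at most $kL^2$ choices of $(Y,i,j)$. By convexity, some string gains at least
$$\frac1{kL^2}\sum_o\binom{m_o}{3}\ \ge\ \frac1{6kL^2}\sum_o\max(m_o-2,0)^3\ \ge\ \frac{Ny^3}{6kL^2}.$$

A step whose gain lies entirely in this subcorpus therefore lowers $y$ by at least $y^3/(6kL^2)$. While $y$ stays positive, this raises $y^{-2}$ by at least $1/(3kL^2)$. Applying this to the whole corpus proves the first claim.

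Applied to $\mathcal D$, it gives at most 3 pieces per segment after $3kL^2$ clean steps. Lemma 6 then proves the second claim, since $3kL^2+4kL\le5kL^2$. ∎

## 5 A near-linear overhead suffices for BPE

**Theorem 7.** *For every corpus, every $(k,L)$-benchmark $\mathbf S$ and every initial merge list, $O_\varepsilon(kL^{1+\varepsilon})$ steps of BPE give*
$$\mathrm{cut}\le O(\varepsilon^{-2})\,\mathrm{cut}^*(\mathbf S),\qquad \mathrm{tok}\le O(\varepsilon^{-2})\,\mathrm{tok}^*(\mathbf S).$$

The proof rests on the fact that pair merges cannot produce the splittings of Section 3. A *turn* is a triple of consecutive live boundaries, that is, the location of a pair of adjacent pieces.

**Lemma 8.** *Fix a merge list, a string $Y$ of length at most $L$ and an integer $g\ge1$. There is a set $\mathbf H$ of $O_g(L^{1+6/g})$ triples of boundaries of $Y$ with the following property. If the encoding of a substring $Y[i,j]$ has $m$ live boundaries, then at least $m-13g^2$ of its turns lie in $\mathbf H$.*

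The proof is in Appendix A.

*Proof of Theorem 7.* Put $g=\lceil7/\varepsilon\rceil$, and let $h$ be the size bound in Lemma 8. Suppose that $\mathcal D$ has $N$ segments and $(13g^2+y)N$ pieces. Initially $y\le L$.

Apply Lemma 8 to the current list and each $Y\in\mathbf S$. By Lemma 1, a segment spelling $Y$ agrees with the encoding of $Y[i,j]$ between its first and last live boundaries $i$ and $j$. The segments therefore contain at least $yN$ turns from the corresponding sets $\mathbf H$.

These sets have at most $kh$ members in all. Some pair of pieces thus has at least $yN/(kh)$ non-overlapping occurrences, and BPE gains at least half this amount. While $y>0$, each clean step multiplies $y$ by at most $1-1/(2kh)$.

After $\lceil2kh\ln L\rceil+kL$ steps we have $y\le1$. Lemma 6 then gives $\mathrm{cut}\le4(13g^2+1)\,\mathrm{cut}^*(\mathbf S)$ within $O_\varepsilon(kL^{1+\varepsilon})$ steps in total. The bound on tokens follows. ∎

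**Comparing to GreedTok.** On the corpus of Theorem 2(b), GreedTok with $kL^{2-\varepsilon}$ tokens makes $\Omega(\varepsilon^5\log L)$ times as many cuts as BPE with $O_\varepsilon(kL^{1+\varepsilon})$ tokens.

The exponent in Theorem 7 cannot be lowered. The following example, proved in Appendix B, applies to both algorithms.

**Theorem 9.** *For all integers $B\ge1$ and $L\ge16B$, there are a $(k,L)$-benchmark $\mathbf S$ and a corpus on which $Bk$ steps of either algorithm, from scratch, leave*
$$\mathrm{tok}\ge \frac{L}{96B}\,\mathrm{tok}^*(\mathbf S).$$
*All counts are 1 and all words have length at most $L$. The number $k$, the alphabet and the corpus have size exponential in a polynomial of $L$.*

## 6 Conclusion

To approximate the fewest cuts within a constant factor, the worst-case vocabulary overhead has exponent 2 for GreedTok and exponent 1 for BPE. Pair merges spend vocabulary on intermediate tokens, but they also limit how strongly the splitting of a string can depend on its context.

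**Future extensions.** The exponent of GreedTok for the token count, with training from scratch, remains open between 1 and 2.

**Limitations.** The lower bounds concern each algorithm's own encoder, and do not apply if its vocabulary is afterwards used with optimal segmentation. Theorem 2(b) uses very uneven counts, and its heavy words dominate the token count, which is why it is stated for cuts. The separation is asymptotic in $L$ and does not conflict with the experiments of [LTCL25].

## A Proof of Lemma 8

A *context* is a pair $(i,j)$ with $0\le i<j\le|Y|$. Encode all the strings $Y[i,j]$ in parallel, in the coordinates of $Y$, with one attempt per unit of time. Time runs from $0$ to $T$. By Lemma 1, an attempt joins the same two pieces in every context in which it succeeds.

We first describe the contexts that share a piece. We then define *good* pieces, show that all but $O(g^2)$ pieces of any context are good, and count the good pieces over all contexts.

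### A.1 The contexts of a piece form a rectangle

Let $e=[u,v]$ be a piece of some context at time $\tau$. Define
$$I_\tau(e)=\{i\le u: e\text{ is a piece of }(i,v)\},\qquad J_\tau(e)=\{j\ge v: e\text{ is a piece of }(u,j)\},$$
both at time $\tau$. Each set has between 1 and $L$ elements.

**(F1)** *The contexts having $e$ as a piece at time $\tau$ are exactly $I_\tau(e)\times J_\tau(e)$.*

One inclusion is Lemma 1. For the other, take $i\in I_\tau(e)$ and $j\in J_\tau(e)$. Up to time $\tau$, the contexts $(i,v)$ and $(u,j)$ retain $u$ and $v$ and agree on $[u,v]$. By induction on time, the live set of $(i,j)$ is the union of their live sets. Indeed, an attempt inside $[i,v]$ or $[u,j]$ acts as it does in that context. Any other attempt fails, because it would erase both $u$ and $v$.

This is a form of the known fact that BPE encodings can be recognized from adjacent pairs of tokens; see [V+25]. Together with Lemma 1, it gives the next fact.

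**(F2)** *For any $j\in J_\tau(e)$, the set $I_\tau(e)$ consists of those $i\le u$ for which $u$ is live in $(i,j)$ at time $\tau$. The mirror statement holds for $J_\tau(e)$.*

**(F3)** *Distinct pieces with the same right end have disjoint sets $I_\tau$. Distinct pieces with the same left end have disjoint sets $J_\tau$.*

This is immediate from the definitions.

Now fix a context. For its piece $e$ containing letter $p$ at time $\tau$, write
$$\lambda_\tau(p)=|I_\tau(e)|,\qquad \rho_\tau(p)=|J_\tau(e)|.$$

**(F4)** *As $p$ increases, the set $I$ grows and the set $J$ shrinks. As $\tau$ increases, both shrink. All inclusions are weak.*

The first claim follows from (F1) and (F2). For the second, two contexts that share a piece agree inside it at all earlier times, by Lemma 1.

**(F5)** *Let $[u,v]$ be a piece of the context at time $T$, other than the first or last. One time step changes at most one of $\lambda(u)$, $\lambda(v+1)$, $\rho(u)$ and $\rho(v+1)$.*

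Suppose that the attempt joins $e_1$ and $e_2$ into $e$. It does not change $I(e_1)$ or $J(e_2)$, because it lies outside the contexts defining them. By (F2), the new piece has $I_{\tau+1}(e)=I_\tau(e_1)$ and $J_{\tau+1}(e)=J_\tau(e_2)$. All other pieces keep their contexts.

So only $\rho$ can change at letters in $e_1$, and only $\lambda$ at letters in $e_2$. The letters $u$ and $v+1$ lie in distinct, non-adjacent pieces, which proves (F5).

### A.2 Thresholds

For inner boundaries $u\le v$ of the context, define the possibly empty real intervals
$$\Lambda_\tau(u,v)=\bigl(\lambda_\tau(u),\,\lambda_\tau(v+1)\bigr],\qquad P_\tau(u,v)=\bigl(\rho_\tau(v+1),\,\rho_\tau(u)\bigr].$$
A pair of numbers $(a,b)$ *meets* in $[u,v]$ at time $\tau$ if $a\in\Lambda_\tau(u,v)$ and $b\in P_\tau(u,v)$.

**(F6)** *In one context, a pair cannot meet in two disjoint intervals, even at different times.*

Suppose that it meets in $[u,v]$ at time $\tau$ and in $[u',v']$ at time $\tau'$, with $v<u'$. By (F4), $\lambda_{\tau'}(u')<a\le\lambda_\tau(u')$, so $\tau'>\tau$. Likewise $\rho_\tau(u')<b\le\rho_{\tau'}(u')$, so $\tau'<\tau$, a contradiction.

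Put $K=L^{1/g}$ and $\Delta=2^g$. The *coarse*, *medium* and *fine* thresholds are the integer powers in $(1,L]$ of $K$, $\Delta$ and $1+1/\Delta$, respectively. Their numbers are $g$, $\mu\le(\log L)/g$ and $f\le\Delta\log L$.

A boundary $v$ becomes *marked* in a context when a pair of fine thresholds first meets in $[v,v]$, and it stays marked. By (F6), a context has at most $f^2$ boundaries that are ever marked.

Let $v$ be an inner boundary that is live at time $T$. Its *signature* is the set of pairs $(a,b)$ of medium thresholds such that, at some time, both $\lambda(v)\ge a$ and $\rho(v+1)<b$. This set is closed under decreasing $a$ and increasing $b$. There are therefore at most $\binom{2\mu}{\mu}\le K^2$ signatures.

**Claim.** *Suppose that $v$ is an inner boundary of contexts $c$ and $c'$, is live in both at time $T$, and has the same signature in both. If $v$ is unmarked in both at time $\tau$, then at that time they share the piece ending at $v$ or the piece starting at $v$.*

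*Proof.* Suppose not, and write $c=(i,j)$ and $c'=(i',j')$. Let $\sigma\le\tau$ be the last time at which $v$ is live in all four contexts $\{i,i'\}\times\{j,j'\}$.

At time $\sigma$, the contexts $c$ and $c'$ differ in both pieces at $v$. This is our assumption if $\sigma=\tau$. Otherwise the next attempt erases $v$ in, say, $(i,j')$, which has the left piece of $c$ and the right piece of $c'$. If $c$ and $c'$ agreed in either piece, one of them would also lose $v$.

At time $\sigma$, let $x,x'$ be the values of $\lambda(v)$ in $c,c'$, and let $y,y'$ be the values of $\rho(v+1)$. Each of the two left pieces is followed by each of the two right pieces in one of the four contexts. By (F3) and (F4), both $c$ and $c'$ have
$$\lambda(v+1)\ge x+x',\qquad \rho(v)\ge y+y'.$$

Since $v$ is unmarked in $c$, one of $(x,x+x']$ and $(y,y+y']$ contains no fine threshold. Thus $x>\Delta x'$ or $y>\Delta y'$. Similarly, $x'>\Delta x$ or $y'>\Delta y$. After exchanging $c$ and $c'$ if necessary, we have $x>\Delta x'$ and $y'>\Delta y$.

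Choose medium thresholds $a\in(x',x]$ and $b\in(y,y']$. The pair $(a,b)$ is in the signature for $c$. In $c'$, we have $\rho(v+1)\ge b$ up to time $\sigma$ and $\lambda(v)<a$ from then on. The signatures differ, a contradiction. ∎

### A.3 Most pieces are good

Let $[u,v]$ be a piece of a context at time $T$, other than the first or last. Call a time *calm* for it if neither $\Lambda(u,v)$ nor $P(u,v)$ contains a coarse threshold.

The *level* of a number $x$ is $\lfloor\log_Kx\rfloor$. At a calm time, the values of $\lambda$ on the letters $u,\dots,v+1$ have a common level, and so do the values of $\rho$.

Call the piece *good* in this context if times $0$ and $T$ are calm and no pair of coarse thresholds ever meets in $[u,v]$.

At a fixed time, a threshold lies in $\Lambda(u,v)$ for at most two of these pieces, by monotonicity. The same holds for $P(u,v)$. By (F6), each coarse pair meets in at most two of the pieces. Hence at most $2+8g+2g^2$ pieces of the context are not good. A context with $m$ live boundaries at time $T$ thus has at least $m-13g^2$ good pieces.

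### A.4 There are few good pieces

For every interval $[u,v]$ that is a good piece of some context, fix one such context as its *witness*. Let $t_u$ and $t_v$ be the times at which $u$ and $v$ become marked there, possibly infinite. All the facts above are symmetric between left and right. At the cost of a factor 2, we may therefore count only pieces with $t_u\le t_v$.

Group these pieces by $v$ and its signature. There are at most $LK^2$ groups. Fix one, and note that its members have distinct left ends $u$.

**Members with $t_v=\infty$.** By the claim, their witnesses share the piece $e$ starting at $v$ at time $T$. The sets $I_T([u,v])$ are disjoint subsets of $I_T(e)$. Each has size at least $|I_T(e)|/K$, since time $T$ is calm. There are at most $K$ such members.

**Members with $t_v<\infty$.** Let $t_0$ be the last calm time before $t_v$, or $0$ if $t_v=0$. Let $t_1$ be the first calm time at or after $t_v$.

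At every time strictly between $t_0$ and $t_1$, exactly one of $\Lambda(u,v)$ and $P(u,v)$ contains a coarse threshold. By (F5), it is the same one throughout. So one of the two intervals contains no coarse threshold during the whole period $[t_0,t_1]$. Its endpoints always have equal levels and change one at a time, so their level stays constant.

Subdivide the group according to which interval this is, its constant level $s$, and the level $s'$ of the other interval's endpoints at time $t_1$. There are at most $2(g+1)^2$ subgroups. Fix one with $z$ members. We show that $z\le K^2f^2$.

For a member with witness $c$, put
$$I_c=I_{t_1}(\text{piece of }c\text{ ending at }u),\qquad J_c=J_{t_1}(\text{piece of }c\text{ starting at }v).$$
By (F1) and (F4), every context in $I_c\times J_c$ shares with $c$ the pieces containing the letters $u,\dots,v+1$ at all times up to $t_1$. Since $t_u\le t_1$, the boundary $u$ is marked in every such context. It therefore suffices to find one context lying in at least $z/K^2$ of these rectangles.

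Suppose first that $\rho$ has the constant level, so that $|J_c|\ge K^s$ and $|I_c|\ge K^{s'}$. Let $c_0$ be a witness whose time $t_0$ is smallest, and call this time $\sigma$. At time $\sigma$, every witness shares a piece at $v$ with $c_0$. This is trivial if $\sigma=0$ and follows from the claim otherwise.

By (F4), every $J_c$ is then contained in the set $J_\sigma$ of the piece of $c_0$ ending at $v$. That set has fewer than $K^{s+1}$ elements. Hence some $j^*$ lies in $J_c$ for at least $z/K$ members.

For these members, consider the sets
$$U_\tau=\{i\le v: v\text{ is live in }(i,j^*)\text{ at time }\tau\},$$
which shrink with $\tau$. By (F2), $U_{t_1}$ is the set $I_{t_1}$ of the witness's piece starting at $v$. It therefore contains $I_c$ and has fewer than $K^{s'+1}$ elements. Taking the smallest $t_1$ among these members puts all their sets $I_c$ inside one set of size below $K^{s'+1}$. So some $i^*$ lies in at least $z/K^2$ of them, and $(i^*,j^*)$ is the required context.

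If $\lambda$ has the constant level, make the two choices in the opposite order. Every $I_c$ lies in the set $I_\sigma$ of the piece of $c_0$ starting at $v$, which yields $i^*$. The shrinking sets $\{j\ge v: v\text{ is live in }(i^*,j)\}$ then yield $j^*$, with the same bounds.

**Counting turns.** Altogether, the number of good pieces is at most
$$2LK^2\bigl(K+2(g+1)^2K^2f^2\bigr)=O_g(LK^4\log^2L).$$

Let $\mathbf H$ consist of the triples $(u,v,w)$ such that, in some context, $[u,v]$ is good and is followed by $[v,w]$ at time $T$. For fixed $[u,v]$, the sets $J_T([v,w])$ are disjoint subsets of $J_T([u,v])$. Each contains at least a $1/K$ fraction of that set, since time $T$ is calm. There are thus at most $K$ choices of $w$, and
$$|\mathbf H|=O_g(L^{1+5/g}\log^2L)=O_g(L^{1+6/g}).$$
By Section A.3, this set has the required property. ∎

## B Proof of Theorem 9

**Construction.** Let $b$ be the power of two with $4B\le b<8B$. Let $\ell$ be the largest multiple of $b$ that is at most $L$, so that $\ell\ge\max(2b,L/2)$.

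Put $w=b(\ell+b)+1$ and $D=(b+1)w$. Give each position $p\in\{1,\dots,\ell+b\}$ the weight $w+p$, and let the *rank* of an interval of positions be its total weight. Intervals of length at most $b$ have distinct ranks below $D$, ordered first by length and then from left to right. Longer intervals have rank at least $D$.

Take a prime $Q$ larger than both $b\ell$ and the total weight. Assign to each position $p$ its own $w+p$ elements of $\mathbb F_Q$. For a polynomial $F$ over $\mathbb F_Q$ of degree less than $D$, let the letter at position $p$ record $p$ and the values of $F$ at these elements.

For each $F$ and each $0\le i<b$, the corpus contains the word on positions $i+1,\dots,i+\ell$. There are $bQ^D$ words. By interpolation, a substring on an interval of rank $z$ arises from exactly $Q^{\max(D-z,0)}$ polynomials.

**The benchmark.** Split each word after position $b$ and after position $\ell$. There are at most $Q^D$ middle parts and at most $2bQ^{D-1}\le Q^D$ outer parts. These form a benchmark with $k=2Q^D$ and at most three tokens per word.

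**The run.** We claim that both algorithms process the intervals of length at most $b$ in order of rank. Suppose that all intervals of rank below $z<D$ have been processed. No string on them has positive gain, and the live boundaries of a word depend only on $i$.

If the interval of rank $z$ offers no gain, it can be skipped. Otherwise, in each word where it offers a gain, it consists of exactly two pieces, since its proper subintervals offer none. Every string on it that has not yet been chosen has gain and pair frequency at least $Q^{D-z}$. Every string of larger rank has gain and pair frequency below $b\ell Q^{D-z-1}<Q^{D-z}$. Both algorithms therefore choose all strings on this interval next, which proves the claim.

This order splits each word, from its left end, into pieces of length $2$, then $4$, and finally $b$. After that, a string with positive gain has length at least $2b$, so it determines $F$. Its starting position modulo $b$ determines $i$. It therefore affects only one word.

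Since $Bk\le bQ^D/2$, at least half of the words still have at least $\ell/b$ pieces after $Bk$ steps. The ratio to the benchmark is at least $\ell/(6b)\ge L/(96B)$. ∎
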